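# Fewer Interested Users Can Be Harder to Infer: Re-entrant Phase Transitions of Message Passing for Privacy Attack

Claude

*Autonomous unpublished manuscript*

A platform that decides who is shown each article can learn individual preferences from view totals. [Su and Lu 2020] gave a linear-time message passing attack of this kind. It reaches the article-to-user ratio $\sqrt{\epsilon(1-\epsilon)}$ when a fraction $\epsilon$ of the users is interested. They noticed that its error probabilities are not monotone in $\epsilon$, even below $1/2$, and found it surprising that their design still has a phase transition.

A provider may have to fix its design before it knows how popular a topic is. We therefore ask: **which sets of values of $\epsilon$ can be the set on which the attack fails?**

The failure set need not be given by a threshold. As $\epsilon$ grows towards $1/2$, one fixed design can alternate any finite number of times between recovering almost everyone and almost no one. We determine exactly which finite unions of nondegenerate closed intervals occur for degree distribution pairs. Apart from symmetry there is a single constraint, and it again involves $\sqrt{\epsilon(1-\epsilon)}$. We also find, as $\epsilon\to0$, the sharp exponent of the user degree that such behavior requires. Finally, we show that the constraint disappears when the articles are divided into several pools.

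## 1. PROBLEM FORMULATION

There are $n$ users with independent preferences $p_i\sim\mathrm{Bernoulli}(\epsilon)$, and $m=\beta n$ articles. Article $a$ is pushed to a set $I(a)$ and reports $r_a=\sum_{i\in I(a)}p_i$.

The decoder passes lower and upper bounds, initially $0$ and $1$. Article $a$ sends user $i$ the bounds

$$\max\Big\{0,\ r_a-\sum_{j\in I(a)\setminus i}\overline\mu_{j\to a}\Big\},\qquad \min\Big\{1,\ r_a-\sum_{j\in I(a)\setminus i}\underline\mu_{j\to a}\Big\}.$$

User $j$ sends $a$ the best bounds $\underline\mu_{j\to a},\overline\mu_{j\to a}$ received from its other articles. A user is *resolved* when the best bounds it has received meet.

This is the Counter Braids rule [Lu et al. 2008] clipped to $[0,1]$. The extended abstract of Su and Lu does not print its update rule. The one above produces their alternating bounds and, as shown below, their ratio.

A set of users is a *stopping set* if every article that meets it meets it in users of both preferences. By induction, no user of a stopping set is ever resolved.

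### 1.1 Formulation as a Fixed-Point Problem

The push graph is random, with edge-perspective degree distributions $(\lambda,\rho)$. User degrees lie between $2$ and a finite maximum $D$. The function $\rho$ is a nonconstant polynomial or is $e^{\alpha(z-1)}$. Put $g(z)=1-\rho(1-z)$ and $f=\lambda\circ g$.

Let $x_t$ be the probability that an edge comes from an interested user and still carries lower bound $0$. Let $y_t$ be the corresponding probability for an uninterested user and upper bound $1$. Density evolution [Richardson and Urbanke 2008] gives

$$x_{t+1}=\epsilon f(y_t),\qquad y_{t+1}=(1-\epsilon)f(x_t),\qquad (x_0,y_0)=(\epsilon,1-\epsilon).$$

DEFINITION 1. **Failure set.** *A design succeeds at $\epsilon$ if $(x_t,y_t)\to0$. Its failure set $F$ consists of the other $\epsilon\in(0,1)$.*

Success means that, for each $\delta>0$, a constant number of iterations resolves all but $\delta n$ users with high probability (w.h.p.).

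Call $(x,y)$ a *trap* if $x,y>0$ and

$$x\le\epsilon f(y),\qquad y\le(1-\epsilon)f(x).\tag{1}$$

It is *strict* if both inequalities are. The recursion decreases to a fixed point that dominates every trap, so $\epsilon\in F$ exactly when a trap exists. For $\epsilon\le1/2$ every fixed point has $x\le y$, since $x>y$ would give $y=(1-\epsilon)f(x)\ge\epsilon f(y)=x$.

In a *Poisson design* each user draws its articles independently and uniformly, so $\rho(z)=e^{\alpha(z-1)}$. After rescaling $x$ and $y$ by $\alpha$, condition (1) holds with

$$f(z)=\sum_{k\ge1}w_k\,q(z)^k,\qquad q(z)=1-e^{-z},\qquad \frac1\beta=\sum_k\frac{w_k}{k+1}.\tag{2}$$

Here $w_k=\alpha\lambda_{k+1}$, and every nonzero finite list of weights $w_k\ge0$ defines a design. Repeated edges are absent with probability bounded away from zero, so our w.h.p. statements survive conditioning on their absence.

An example is the heavy-tail design of [Luby et al. 2001]:

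$$f_{\tau,N}(z)=\frac1\tau\sum_{k=1}^N\frac{q(z)^k}{k}<\frac z\tau,\qquad \beta=\tau\Big(1+\frac1N\Big).\tag{3}$$

It has no trap when $\epsilon(1-\epsilon)\le\tau^2$. This gives the ratio of Su and Lu.

## 2. CONTRIBUTIONS

The first two theorems together classify the failure sets that are finite unions of nondegenerate closed intervals.

THEOREM 1. **Square-Root Rule.** *For every degree distribution pair:*

*(i) $F$ is symmetric about $1/2$.*

*(ii) If $\epsilon\in F$ and $\epsilon\ne1/2$, then $\big[\sqrt{\epsilon(1-\epsilon)},\,1-\sqrt{\epsilon(1-\epsilon)}\big]$ lies in the interior of $F$.*

Thus success at $\epsilon\le1/2$ guarantees success at every $\epsilon'$ with $\epsilon'(1-\epsilon')\le\epsilon^2$. In particular, success at $1/2$ guarantees success everywhere.

THEOREM 2. **Realizability.** *Let $E\subset(0,1)$ be a nonempty finite union of nondegenerate closed intervals satisfying (i) and (ii). Let $[c,1-c]$ be its middle component. For every $\delta>0$ there is a Poisson design such that:*

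*(a) its failure set is exactly $E$;*

*(b) its ratio is at most $\sqrt{c(1-c)}+\delta$;*

*(c) for each $\epsilon$ in the interior of $E$, w.h.p. at most $\delta n$ users are resolved, however long the decoder runs.*

For example, some design fails exactly on $[0.10,0.15]\cup[0.25,0.75]\cup[0.85,0.90]$. No pair does so once the middle interval is replaced by $[0.30,0.70]$. By (b), the extra windows cost arbitrarily little over the ratio that Su and Lu obtain at $\epsilon=c$.

The next two results explain why this behavior is not seen in familiar designs.

THEOREM 3. **Single Transition.** *If $f(z)/z$ is unimodal (monotone functions included), then $F$ is empty or an interval centered at $1/2$. This applies to all regular pairs, to Poisson designs with a single user degree, and to (3).*

THEOREM 4. **Degree Needed for Re-entry.** *For $\epsilon<1/2$, let $D(\epsilon)$ be the least maximum user degree of a pair that succeeds at $\epsilon$ but fails at some smaller value. Then*

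$$\ln D(\epsilon)=\frac{1+o(1)}{\epsilon\ln(1/\epsilon)}\qquad(\epsilon\to0).$$

*Moreover, $D(\epsilon)\ge e^{b-1}/(2b)$ whenever $b:=\frac{1-\epsilon}{\epsilon\ln(2e/\epsilon)}-1\ge1$.*

For instance, if no user receives more than 30,000 articles, then success at any $\epsilon\le0.01$ implies success at all smaller values.

DEFINITION 2. **Pooled design.** *The articles form finitely many pools $\pi$ of sizes $m_\pi$, and the users form finitely many classes $i$ of sizes $n_i$, all proportional to $n$. A user of class $i$ draws $d_{i\pi}$ articles uniformly from pool $\pi$. The load of class $i$ on pool $\pi$ is $w_{i\pi}=n_id_{i\pi}/m_\pi$.*

Density evolution and (1) now have one coordinate for each pool, with

$$f_\pi(\mathbf z)=\sum_{i:\,d_{i\pi}\ge1}w_{i\pi}\prod_{\pi'}q(z_{\pi'})^{d_{i\pi'}-\mathbf 1[\pi'=\pi]}.$$

THEOREM 5. **Several Pools.** *Let $C\subset V\subset(0,1)\setminus\{1/2\}$ be symmetric about $1/2$, with $C$ compact and $V$ open. For every $\delta>0$ there is a pooled design with $\beta\le1/2+\delta$ that succeeds at every $\epsilon\notin V$. At each $\epsilon\in C$ it resolves at most $\delta n$ users w.h.p., however long the decoder runs.*

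So with several pools, balanced preferences need not be the hardest ones. All of these results concern the decoder of Section 1. Its failure does not imply that the preferences are safe from other algorithms.

### Comparison to Earlier Phase Transitions

For erasure decoding and Counter Braids, monotonicity in $\epsilon$ makes the existence of a threshold automatic. [Su and Lu 2020] identified the loss of monotonicity for binary preferences and obtained a threshold for their own design. Theorem 3 gives a general sufficient condition for a threshold, and Theorem 2 shows that some condition is needed. [Mashauri et al. 2023] study the corresponding peeling decoder on regular and spatially coupled graphs.

The closest construction we know is that of [Janson 2009], where widely separated degrees give the $k$-core arbitrarily many phase transitions. We borrow that idea. The core, however, is monotone under percolation and never disappears after it has appeared. Here the obstruction appears and disappears repeatedly. The exploration in Lemma 1 adapts [Janson and Łuczak 2007].

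## 3. PROOFS

### 3.1 The Square-Root Rule

Exchanging $x$ and $y$ in (1) proves (i).

For (ii), take a trap at $\epsilon\neq1/2$ and put $s=\sqrt{\epsilon(1-\epsilon)}<1/2$. Multiplying the two inequalities gives $xy\le s^2f(x)f(y)$. Hence $z\le sf(z)$ for $z=x$ or for $z=y$, and $(z,z)$ is a trap throughout $[s,1-s]$.

For $\epsilon'$ slightly below $s$, the point $(\epsilon'z/s,\,z)$ is a trap. Its first inequality is $z\le sf(z)$. Its second follows by continuity from $z<(1-s)f(z)$. Symmetry handles the other endpoint. ∎

### 3.2 Strict Traps Stop the Decoder

Density evolution describes only a bounded number of iterations. The following lemma removes that restriction.

LEMMA 1. *Suppose a pooled design, possibly with one pool, has a trap $(\mathbf x,\mathbf y)$ that is positive and strict in every coordinate. Then w.h.p. there is a stopping set of size at least*

$$\sum_i n_i\Big[\epsilon\prod_\pi q(y_\pi)^{d_{i\pi}}+(1-\epsilon)\prod_\pi q(x_\pi)^{d_{i\pi}}\Big]-o(n).$$

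*Proof.* The *type* of an edge is its pool together with its user's preference. Condition on the preferences and on the number of edges of each type at each article. The graph is then a uniform matching of half-edges within each type. Give all half-edges independent uniform marks in $[0,1]$.

Initially no user is *freed*. An unpaired half-edge is *active* if it belongs to a freed user, or to an article whose unpaired half-edges all carry the same preference. Repeatedly choose an active half-edge without inspecting unrevealed marks. Pair it with the unpaired half-edge of the same type on the other side that has the largest mark, and free the user of the new edge. This exposes a uniform matching. When nothing is active, the unfreed users form a stopping set.

For a type $\tau$, let $u_\tau$ and $v_\tau$ be the latest marks selected on the article side and on the user side, initially $1$. Given the past, the unpaired marks are independent and uniform below these levels. If $R_\tau$ of the $N_\tau$ pairs remain, the next step of this type multiplies $u_\tau v_\tau$ by an independent maximum of $R_\tau$ uniforms. The successive products are therefore distributed as uniform order statistics. So w.h.p., uniformly in time,

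$$u_\tau v_\tau=R_\tau/N_\tau+o(1).$$

Put $\alpha_\pi=\sum_iw_{i\pi}$, $X_\pi=\epsilon\alpha_\pi u_{\pi,1}$ and $Y_\pi=(1-\epsilon)\alpha_\pi u_{\pi,0}$. Two kinds of half-edges are certainly unpaired.

- An article that has marks below the current levels in both preferences has never been active. Its half-edges with marks below those levels are unpaired.
- A user whose marks are all below the current levels is unfreed. All its half-edges are unpaired.

The two edge counts at an article are asymptotically independent and Poisson. The Glivenko–Cantelli theorem therefore gives, uniformly in time,

$$X_\pi v_{\pi,1}\ge X_\pi q(Y_\pi)-o(1),\qquad X_\pi v_{\pi,1}\ge\epsilon\sum_iw_{i\pi}\prod_{\pi'}v_{\pi',1}^{\,d_{i\pi'}}-o(1),$$

and the analogous inequalities for preference $0$.

Initially $\mathbf X>\mathbf x$ and $\mathbf Y>\mathbf y$. While this holds, the first inequality gives $v_{\pi,1}\ge q(y_\pi)-o(1)$. The second then gives $X_\pi\ge\epsilon f_\pi(\mathbf y)-o(1)$, which exceeds $x_\pi$ by a constant. The same is true of $Y_\pi$. One step changes each level by $o(1)$, so the inequalities $\mathbf X>\mathbf x$ and $\mathbf Y>\mathbf y$ persist to the end. Counting the users whose marks all lie below the final levels proves the lemma. ∎

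### 3.3 Realizability

We start from the design $f_0=f_{c',N}$ of (3), where $c'=\sqrt{c(1-c)}\in(c,1/2)$ and $N$ is large. Its failure set lies in $(c,1-c)$. We add a small number of users of high degree, whose contribution to $f$ approximates a staircase. Each pair of steps creates one window of failure.

**The staircase.** Put $\kappa=\sqrt{c'/(1-c')}<1$. By (ii), $\sqrt{\epsilon(1-\epsilon)}>c$ throughout $E$. We can therefore write $E\cap(0,c']$ as a union of nondegenerate intervals $W_j=[l_j,h_j]$, $1\le j\le J$, whose interiors cover $\operatorname{int}E\cap(0,c')$, and which are so short that

$$s_j:=\sqrt{l_j(1-h_j)}>c,\qquad l_j/h_j>0.7+0.3\kappa.\tag{4}$$

For a large constant $K$, set

$$A_j=K^j,\qquad B_j=A_js_j/l_j,\qquad \xi_j=s_jA_j,\qquad \eta_j=(1-h_j)A_j,$$

with $B_0=0$ and $\xi_{J+1}=\infty$. Then $\xi_j<\eta_j<A_j<B_j<\xi_{j+1}$, and

$$\frac{\xi_j}{A_j}=\frac{\eta_j}{B_j}=s_j,\qquad \frac{\xi_j}{B_j}=l_j,\qquad \frac{\xi_j}{\eta_j}=\frac{A_j}{B_j}\le\kappa,\qquad \frac{B_{j-1}}{A_j}\le\kappa.$$

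Let $\varphi$ equal $0$ on $[0,\xi_1)$, $A_j$ on $[\xi_j,\eta_j)$, and $B_j$ on $[\eta_j,\xi_{j+1})$.

**The design.** Fix a small $\delta'>0$. Let $A_j'/A_j$ and $B_j'/B_j$ range over $[1-\gamma,1+\gamma]$, put $B_0'=0$, and define

$$f=\frac{f_0}{1+\delta'}+L\sum_j\Big[(A_j'-B_{j-1}')\,q^{\lceil e^{L\xi_j}\rceil}+(B_j'-A_j')\,q^{\lceil e^{L\eta_j}\rceil}\Big].$$

We take $\gamma$ small and then $L$ large. This is a design of the form (2), and it satisfies (b).

We work with $\varphi_L(z)=f(Lz)/L$. As $L\to\infty$, the term $q(Lz)^{\lceil e^{L\xi}\rceil}$ tends to $0$ for fixed $z<\xi$ and to $1$ for $z\ge\xi+L^{-1/2}$. At $z=\xi+1/L$ it tends to $e^{-1/e}<0.7$.

By (4), $h_jB_j<\xi_j/\kappa\le\eta_j$. Fix $\xi_j^+\in(h_jB_j,\eta_j)$ and define

$$R_j=[\xi_j+1/L,\ \xi_j^+]\times[\eta_j+1/L,\ B_j],$$

$$\Phi_j(\epsilon)=\max_{(x,y)\in R_j}\min\Big\{\frac{\epsilon\varphi_L(y)}x,\ \frac{(1-\epsilon)\varphi_L(x)}y\Big\}.$$

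The box $R_j$ contains a trap exactly when $\Phi_j\ge1$, and a strict trap when $\Phi_j>1$.

**Step 1: $\ln\Phi_j$ is strictly concave.** For $\sigma=q^k$,

$$z\sigma''+\sigma'=\sigma'\Big(1-z+z\,\frac{k-1}{e^z-1}\Big).$$

Let $z/L$ lie in either side of $R_j$. The terms of $f_0$ and the steps already passed have $k-1\le e^{z-1}$, so their brackets are at most $-1$. Together they contribute at most $-e^{-O(L)}$ to $zf''+f'$. The later steps contribute at most $\exp(-e^{\Omega(L)})$ in absolute value.

Thus $zf''+f'\le0$, and $\ln\varphi_L(e^u)$ is concave in $u$ on both sides of the box. The logarithm of each expression in the minimum is then concave in $(\ln x,\ln y,\epsilon)$, and strictly so along any segment on which $\epsilon$ varies. Taking the minimum and then maximizing over the box proves the claim.

**Step 2: the endpoints can be placed exactly.** As $L\to\infty$, uniformly in the levels,

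$$\Phi_j(\epsilon)\to\min\Big\{\frac{\epsilon}{l_j}\frac{B_j'}{B_j},\ \frac{1-\epsilon}{1-h_j}\frac{A_j'}{A_j}\Big\}.$$

The upper bound follows from monotonicity. The lower bound comes from the point $(\xi_j+L^{-1/2},\eta_j+L^{-1/2})$. For small $\gamma$ we get $\Phi_j(l_j)\to B_j'/B_j$ and $\Phi_j(h_j)\to A_j'/A_j$.

The Poincaré–Miranda theorem says that a continuous map from a $d$-dimensional box to $\mathbb R^d$ has a zero if, for each $i$, its $i$-th coordinate has opposite signs on the two $i$-th faces. It supplies levels with $\Phi_j(l_j)=\Phi_j(h_j)=1$ for all $j$. We fix these levels. By Step 1, $\Phi_j\ge1$ exactly on $W_j$, and $\Phi_j>1$ in its interior.

**Step 3: there are no unwanted large fixed points.** We claim that, for all small $\gamma$ and large $L$, every fixed point with $\epsilon\le c$ and $y\ge\xi_1/2$ lies in some $R_j$.

Otherwise, take counterexamples with $\gamma\to0$ and $L\to\infty$ that converge to some $(\epsilon,x,y)$. Since $\varphi$ is upper semicontinuous,

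$$x\le y,\qquad x\le\epsilon\varphi(y),\qquad 0<y\le(1-\epsilon)\varphi(x).$$

Hence $\xi_j\le x<\xi_{j+1}$ for some $j$, and $y\le B_j$. If $y<\eta_j$ or $x\ge\eta_j$, then $\epsilon\ge s_j>c$, a contradiction. So $x<\eta_j\le y$, and the inequalities give

$$l_j\le\epsilon\le h_j,\qquad x\le h_jB_j<\xi_j^+,\qquad y\le A_j<B_j.$$

Along the sequence, the values of $\varphi_L$ at the two coordinates converge to

$$\frac y{1-\epsilon}\ge\frac{1-h_j}{1-l_j}A_j\ge\frac{l_j}{h_j}A_j,\qquad \frac x\epsilon\ge\frac{l_j}{h_j}B_j.$$

Its values at $\xi_j+1/L$ and $\eta_j+1/L$ have limits at most $(0.7+0.3\kappa)A_j$ and $(0.7+0.3\kappa)B_j$. By (4) and monotonicity, the counterexamples eventually lie in $R_j$. This proves the claim.

**Step 4: conclusion.** By symmetry, let $\epsilon\le1/2$. Step 2 gives traps on $E\cap(0,c']$. Some window has $l_j=c$, and hence $s_j<c'$. For this window, $x=y=\xi_j+L^{-1/2}$ is a strict trap at every $\epsilon\in[c',1/2]$. So $E\subset F$, with strict traps throughout the interior of $E$.

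Conversely, let $\epsilon\in F$ with $\epsilon\le c$, and take a nonzero fixed point. On $[0,L\xi_1/2]$ the added terms are at most $q\cdot\exp(-e^{\Omega(L)})$, so $f\le f_0$ there. If $y<\xi_1/2$, the fixed point would therefore give a trap for $f_0$, which is impossible. So Step 3 applies and gives $\epsilon\in W_j\subset E$ for some $j$. This proves (a).

The strict traps found above have both coordinates at least $L\xi_1$ in the units of (2). The added users form an $O(Le^{-L\xi_1})$ fraction of the population, and all other users have degree at most $N+1$. Lemma 1 gives (c) for large $L$. ∎

### 3.4 Single Transition

Write $G(z)=f(z)/z$. Take a nonzero fixed point at $\epsilon<1/2$. It has $x\le y$ and $G(x)G(y)=1/(\epsilon(1-\epsilon))>4$. Let $\epsilon<\epsilon'\le1/2$. We find a trap at $\epsilon'$, using $\epsilon'(1-\epsilon')\ge\epsilon(1-\epsilon)$.

*Case $G(x)\le G(y)$.* Put $x'=\epsilon'f(y)=x\epsilon'/\epsilon$. If $x'\ge y$, then $(y,y)$ is a trap. Otherwise unimodality gives $G(x')\ge G(x)$, so

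$$(1-\epsilon')f(x')\ge(1-\epsilon')\frac{\epsilon'}{\epsilon}f(x)\ge y,$$

and $(x',y)$ is a trap.

*Case $G(x)>G(y)$.* Now $G(x)>2$, so $y'=(1-\epsilon')f(x)$ lies between $x$ and $y$. Hence $G(y')\ge G(y)$ and

$$\epsilon'f(y')\ge\epsilon'\,\frac{1-\epsilon'}{1-\epsilon}f(y)\ge x,$$

so $(x,y')$ is a trap.

It remains to check the examples. With a single user degree $D$,

$$\frac{zf'(z)}{f(z)}=(D-1)\Big/\int_0^1\frac{g'(tz)}{g'(z)}\,dt.$$

The integrand is nondecreasing in $z$ for regular or Poisson $\rho$, so $G$ is unimodal. For (3), the derivative $f'=(1-q^N)/\tau$ decreases, so $G$ decreases. ∎

### 3.5 The Degree Needed for Re-entry

**Lower bound.** We use the unscaled function $f=\lambda\circ g$. Suppose the design succeeds at $\epsilon$ and has a trap with first coordinate $x$ at some $\epsilon_1<\epsilon$. The function $\psi(s)=sf((1-s)f(x))$ satisfies $\psi(\epsilon_1)\ge x>\psi(\epsilon)$. Let $s$ be the last point of $[\epsilon_1,\epsilon]$ where $\psi(s)=x$, and put $y=(1-s)f(x)\le1-s$.

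Then $(x,y)$ is a fixed point at $s$, so $f(y)\ge f(x)\ge y$. The inequality $\psi'(s)\le0$ says that $yf'(y)/f(y)\ge(1-s)/s$.

Set $w=-\ln(1-y)\ge y$ and $\phi(v)=\ln f(1-e^{-v})$. We obtain

$$w\phi'(w)\ge(1-y)\frac{1-s}s\ge\frac12.\tag{5}$$

Success at $\epsilon$ forces $f(z)<z/\epsilon$ for all $z$, since otherwise $(z,z)$ is a trap. Hence $f(2y-y^2)\le\min\{1,2y/\epsilon\}$. With $f(y)\ge y$ this gives

$$\phi(2w)-\phi(w)\le\min\Big\{\frac{1-y}y,\ \ln\frac2\epsilon\Big\}.\tag{6}$$

So $\phi$ is steep at $w$ but rises little afterwards. We show that this forces a large degree.

Let $\tilde g(v)=1-\rho(e^{-v})$ and $p=\tilde g'/\tilde g$. Then $\phi'=\chi p$, where $\chi=\tilde g\,\lambda'(\tilde g)/\lambda(\tilde g)$ is nondecreasing and at most $D-1$. The function $\tilde g'$ is a positive mixture of decaying exponentials. The function $\tilde g$ is concave, with $\tilde g(0)=0$. Therefore $p$ is log-convex and decreasing, and $p(v)\le1/v$.

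With $\omega=-p'(w)/p(w)>0$, log-convexity gives

$$p(v)\ge p(w)e^{-\omega(v-w)}\qquad\text{for all }v>0.\tag{7}$$

Put $b'=\omega w$. Integrating (7) over $[w,2w]$ gives

$$\phi(2w)-\phi(w)\ge w\phi'(w)\frac{1-e^{-b'}}{b'}\ge\frac{w\phi'(w)}{1+b'}.$$

Combining this with (5) and (6),

$$1+b'\ge\frac{1-\epsilon}\epsilon\max\Big\{y,\ \frac{1-y}{\ln(2/\epsilon)}\Big\}\ge\frac{1-\epsilon}{\epsilon\ln(2e/\epsilon)}.$$

Thus $b'\ge b$. Taking $v=1/\omega$ in (7) gives $p(w)\le\omega e^{1-b'}$, so

$$D\ge\frac{\phi'(w)}{p(w)}\ge w\phi'(w)\frac{e^{b'-1}}{b'}\ge\frac{e^{b-1}}{2b}$$

when $b\ge1$. This also gives the asymptotic lower bound.

**Upper bound.** Fix $\theta>1$, and choose $\gamma>0$ with $(1-\gamma)e^{\theta-1}/\theta>1+\gamma$. Put $\ell=\ln(1/\epsilon)$ and $T=\ell-4\ln\ell$. Take the Poisson design $f=Aq^{k_1}+Bq^{k_2}$ with

$$A=\frac\theta{\epsilon\ell},\qquad B=\frac{1-\gamma}{(\epsilon\ell)^2},\qquad k_1=\lceil e^{\ell^2}\rceil,\qquad k_2=\lceil Te^{(1-\epsilon)A}\rceil.$$

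Note that $\epsilon Be^{-T}=(1-\gamma)\ell^2$. Let $\epsilon$ be small.

*The design succeeds at $\epsilon$.* A trap would have $x\le\epsilon(A+B)=o(A)$. Then $Bq(x)^{k_2}\le\epsilon$, so $y\le(1-\epsilon)A+\epsilon$ and $k_2e^{-y}\ge T-o(1)$. It follows that

$$x\le\epsilon A+\epsilon Be^{-T+o(1)}\le(1-\gamma/2)\ell^2.$$

On $[0,(1-\gamma/2)\ell^2]$ we have $f(z)\le(A+B)z\exp(-(k_1-1)e^{-z})\le z$. So $y\le x$, and then $x\le\epsilon y$, a contradiction.

*The design fails at $\epsilon/\theta$.* Take

$$x=(1+\gamma)\ell^2,\qquad y=(1-\epsilon/\theta)A-\epsilon=(1-\epsilon)A+\frac{\theta-1}\ell-\epsilon.$$

Since $f(x)\ge A(1-k_1e^{-x})>A-\epsilon$, we have $y<(1-\epsilon/\theta)f(x)$. Also $k_2e^{-y}=T-(\theta-1)+o(1)$, so

$$\frac\epsilon\theta f(y)\ge(1-\gamma-o(1))\frac{e^{\theta-1}}\theta\,\ell^2>x.$$

Thus $(x,y)$ is a trap.

Finally, $\ln k_2\sim\theta/(\epsilon\ell)$, and $\theta>1$ was arbitrary. ∎

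### 3.6 Several Pools

Start with the design $f_{1/2,N}$ on a main pool $O$ of $m$ articles. It succeeds at every $\epsilon$, and its ratio is $(1+1/N)/2$.

Cover $C\cap(0,1/2)$ by finitely many intervals $[l+2\gamma,h-2\gamma]$, each with $\gamma>0$ and $[l-\gamma,h+\gamma]\subset V\cap(0,1/2)$. For each interval, put $M=1/(1-2h)$ and $W=(M+3)/l$. Add two new pools $P,Q$ and two new classes, with sizes

$$m_P=e^{-L}m,\quad m_Q=e^{-(M+1)L}m,\quad n_1=e^{-(M+1+l)L}m,\quad n_2=e^{-(M+2-h)L}m.$$

These are negligible for large $L$, so the ratio is at most $1/2+\delta$ when $N$ and $L$ are large.

Choose the degrees to give the loads in the table, rounding up. Each nonzero degree is then $e^{(\vartheta+o(1))L}$, with the exponent $\vartheta$ shown.

| | pool $O$ | pool $P$ | pool $Q$ |
|---|---|---|---|
| class 1 | load $WL$, $\vartheta=M+1+l$ | load $2ML$, $\vartheta=M+l$ | load $L$, $\vartheta=l$ |
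| class 2 | none | load $WL$, $\vartheta=M+1-h$ | load $1$, $\vartheta=1-h$ |

A class contributes a $1-o(1)$ fraction of its load to $f_\pi(\mathbf z)$ if $\mathbf z/L$ exceeds all its exponents by a constant. It contributes $\exp(-e^{\Omega(L)})$ if some coordinate falls short by a constant.

**Failure on $C$.** For $\epsilon\in[l+2\gamma,h-2\gamma]$, take, in the order $O,P,Q$,

$$\mathbf x=L(M+2,\ M+1,\ l+\gamma),\qquad \mathbf y=L(M+2,\ M+1-h+\gamma,\ 1-h+\gamma).$$

Class 1 contributes fully at both $\mathbf x$ and $\mathbf y$. Class 2 contributes fully at $\mathbf y$. The six trap inequalities hold strictly because

$$\epsilon W>M+2,\qquad (1-\epsilon)2M>M+1,\qquad \epsilon>l+\gamma,\qquad 1-\epsilon>1-h+\gamma.$$

Apply Lemma 1 after deleting the classes and pools of the other intervals. For large $L$ it gives a stopping set containing all but $\delta n$ users. This remains a stopping set in the full design.

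**Success outside $V$.** Let $\epsilon\le1/2$ lie outside $V$. Consider any fixed point and any one of the intervals. The loads give $x_Q\le\epsilon L+2$ and $y_Q\le(1-\epsilon)L+2$. Since $1-h>1/2$, class 2 is negligible at $\mathbf x$. We claim that class 1 is negligible at $\mathbf x$ too.

- If $\epsilon<l-\gamma$, then $x_Q/L$ falls short of its exponent $l$.
- If $\epsilon>h+\gamma$, then $y_Q/L$ falls short of $1-h$, so class 2 is negligible at $\mathbf y$. Hence $x_P\le2\epsilon ML+o(1)\le ML+o(1)$, and $x_P/L$ falls short of $M+l$.

In both cases $y_Q=o(1)$, and then $x_Q=o(1)$. For $z_Q\le1$ and large $L$ we have $f_Q(\mathbf z)\le z_Q/2$, so $x_Q=y_Q=0$. Both classes therefore contribute nothing to any pool.

This holds for every interval. The remaining equations are those of $f_{1/2,N}$, whose only fixed point is zero. Symmetry covers $\epsilon>1/2$. ∎

## 4. REFERENCES

S. Janson. 2009. On percolation in random graphs with given vertex degrees. *Electron. J. Probab.* 14. arXiv:0804.1656.

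S. Janson and M. J. Łuczak. 2007. A simple solution to the k-core problem. *Random Structures & Algorithms* 30, 50–62.

Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar, and A. Kabbani. 2008. Counter braids: a novel counter architecture for per-flow measurement. *ACM SIGMETRICS Performance Evaluation Review* 36, 1, 121–132.

M. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. Spielman. 2001. Efficient erasure correcting codes. *IEEE Trans. Inform. Theory* 47, 2, 569–584.

M. Mashauri, A. Graell i Amat, and M. Lentmaier. 2023. Low-density parity-check codes and spatial coupling for quantitative group testing. In *Proc. IEEE ISIT*.

T. Richardson and R. Urbanke. 2008. *Modern Coding Theory*. Cambridge University Press.

D. Su and Y. Lu. 2020. Infer user preferences from aggregate measurements: a novel message passing algorithm for privacy attack. Extended abstract, *IFIP Performance 2020*. Journal version in *Performance Evaluation*, 2021.
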